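\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}}
\newcommand{\ATLD}{\ensuremath{\mathsf{ATL\text{-}D}}}
\newcommand{\ATELD}{\ensuremath{\mathsf{ATEL\text{-}D}}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{\mathbf{X}\,}
\newcommand{\F}{\mathbf{F}\,}
\newcommand{\U}{\,\mathbf{U}\,}
\newcommand{\R}{\,\mathbf{R}\,}
\newcommand{\has}{\mathit{has}}
\newcommand{\full}{\mathit{full}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lg}{\mathsf{L}}
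\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tp}{\mathrm{tp}}

\title{I Would If I Were You:\\
The Expressive Power of Granting, Revoking and Exchanging Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \ATLD{} extends Alternating-time Temporal Logic with updates that grant actions and updates that revoke them. We ask how many nested updates a specification may need, in which order, and whether granting and revoking at the same moment adds anything. For any fixed finite sets of agents and of at least two actions, we classify all fragments obtained by bounding the sequence of kinds of nested updates: their expressivity is ordered exactly by a subword order. In particular, the nesting and alternation hierarchies are strict. We also show that no \ATLD{} formula expresses reachability after two agents exchange their actions. More generally, with at least two agents or three actions, a state-by-state reassignment of actions can be eliminated in favour of grants and revocations if and only if it is the identity or it merges two comparable allocations. Elimination can require exponentially many alternations in the number of agents. In contrast, three nested updates always suffice once enough agents with no influence on transitions are added.
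\end{abstract}

\section{Introduction}

The permissions of agents in a Multi-Agent System (MAS) are usually managed with two commands, one to grant and one to revoke. Any given allocation of actions can be reached from any other by using each command once. Matters are less clear when one specification has to work for every allocation. Consider the following scenario.

\begin{quote}
A hospital ward is served by two robots, each with its own permissions in each room. The administrator can grant and revoke permissions, but the system keeps no record of earlier settings. She wonders whether the robots could reach a patient if each had exactly the permissions of the other. If she starts by granting each robot the other's permissions, she no longer knows which ones to revoke. Is there a better sequence of commands, or some combination of hypothetical experiments, that answers her question?
\end{quote}

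Such experiments can be described in \emph{\ATL{} with Dynamic Actions} (\ATLD), introduced by Galimullin, Grosinger and Mittelmann~\cite{GGM26}. It adds to \ATL~\cite{AHK02} an operator $[\pi]^+$ for granting actions and an operator $[\pi]^-$ for revoking them. They showed that the fragments with only one kind of update are incomparable, and that both lie strictly between \ATL{} and \ATLD.

What lies above these two fragments? Consecutive grants can be merged, and a grant followed by a revocation reaches any allocation, so one might expect a normal form with a bounded number of alternations. One might also expect simultaneous granting and revoking to be a mere abbreviation. We show that both expectations fail.

\paragraph{Contribution}
We fix the agents and at least two actions, and add a \emph{mixed} update, with sign $\pm$, that grants and revokes simultaneously (Section~\ref{sec:logic}). Every chain of nested updates then spells a word over $\{+,-,\pm\}$. Our main result (Theorem~\ref{thm:main}) is that a fragment allowing one set of words translates into a fragment allowing another only when it is already a syntactic part of it. The separations of~\cite{GGM26} thus form the bottom of an infinite ladder. The classification over $\{+,-\}$ also holds for the epistemic logic \ATELD.

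In Section~\ref{sec:reassign}, we determine which state-by-state reassignments of actions can be expressed in \ATLD{} when there are at least two agents or three actions (Theorem~\ref{thm:reassign}). The administrator's exchange cannot. A slight variant of it can, but with $n$ agents and two actions it needs at least $2\cdot 3^{n-1}/n$ alternating phases (Theorem~\ref{thm:exp}). Finally, we trace these phenomena to a lack of memory: with $|\Ag|\cdot|\Act|+2$ extra agents who do not affect transitions, the word $-+-$ suffices for every formula (Theorem~\ref{thm:collapse}). Related work is discussed in Section~\ref{sec:discussion}.

\section{Nesting Action Updates}\label{sec:logic}

\subsection{Syntax and Semantics}

Throughout, there are countably infinitely many propositions, $\Ag$ is a finite non-empty set of agents, and $\Act$ is a finite set of actions with $|\Act|\geqslant 2$. Let $J=\Act^{\Ag}$ be the set of joint actions.

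\begin{definition}[Menus and models]
A \emph{menu} $x$ assigns a non-empty set $x(a)\subseteq\Act$ to each agent $a$. It is determined by the set $\overline{x}=\prod_a x(a)\subseteq J$. The set $D$ of menus is ordered by pointwise inclusion, and its greatest element is the \emph{full} menu $\one$. A \emph{model} is a tuple $\mathcal G=(V,\ell,d,o)$ with a finite set of states $V$, a labelling $\ell$ of states by sets of propositions, a function $d:V\to D$, and a transition function $o:V\times J\to V$. A \emph{pointed model} has a distinguished state, called its \emph{root}.
\end{definition}

As in~\cite{GGM26}, transitions are given for all joint actions, including the currently unavailable ones.

\begin{definition}[$\ATLD^{\pm}$]
Formulas $\varphi$, updates $u$ and lists of clauses $\pi$ are given by
\begin{align*}
\varphi &::= p\mid \has(a,\alpha)\mid\neg\varphi\mid\varphi\lor\varphi\mid\coop{A}\X\varphi\mid\coop{A}\varphi\U\varphi\mid\coop{A}\varphi\R\varphi\mid u\,\varphi,\\
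u &::= [\pi]^+\mid[\pi]^-\mid[\pi;\pi]^{\pm},\qquad\qquad
\pi ::= \varphi:\alpha\to A\mid\pi,\pi,
\end{align*}
where $a\in\Ag$, $A\subseteq\Ag$ and $\alpha\in\Act$. The superscript of an update is its \emph{sign}, and the formulas in its clauses are its \emph{preconditions}. The fragment without the sign $\pm$ is \ATLD.
\end{definition}

The atom $\has(a,\alpha)$ holds at $v$ if $\alpha\in d(v)(a)$. Strategic operators have their usual \ATL{} meaning, with all agents choosing among available actions. Let $\pi(a,v)$ be the set of actions $\alpha$ such that $\pi$ has a clause $\varphi:\alpha\to A$ with $a\in A$ and $\mathcal G,v\models\varphi$. The updates $[\pi]^+$, $[\rho]^-$ and $[\pi;\rho]^\pm$ replace each set $S=d(v)(a)$ by
\[
S\cup\pi(a,v),\qquad S\setminus\rho(a,v),\qquad (S\cup\pi(a,v))\setminus\rho(a,v),
\]
respectively, except that $S$ is kept if the result is empty. We write $M^\sigma$ for the result of applying a sequence $\sigma$ of updates to $M$, and put $M\models u\,\varphi$ iff $M^u\models\varphi$. We abbreviate $\bigwedge_\alpha\has(a,\alpha)$ as $\full(a)$ and $\bigwedge_a\full(a)$ as $\full$.

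A \emph{reassignment} is a map $f:D\to D$. Each menu is described by a Boolean combination of $\has$-atoms, so there is a mixed update $[f]$ that replaces $d$ by $f\circ d$. We call $f$ \emph{inflationary} if $f(x)\geqslant x$ for all $x$, and \emph{deflationary} if $f(x)\leqslant x$ for all $x$. In these cases $[f]$ can be written as a grant or a revocation, respectively.

\begin{example}[Ward]\label{ex:ward}
Let $\mathit{swap}$ exchange $x(a)$ and $x(b)$ for two distinct agents $a,b$. It is implemented by granting $\has(b,\alpha):\alpha\to\{a\}$ and simultaneously revoking $\neg\has(b,\alpha):\alpha\to\{a\}$, for each $\alpha$, together with the symmetric clauses for $b$. The administrator's question is $[\mathit{swap}]\coop{\Ag}\F p$.
\end{example}

To record the nesting of updates, we use labelled subformulas like those in the model-checking algorithm for \ATELD{} in~\cite{GGM26}.

\begin{definition}[Items and sign words]
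For a sequence of updates $\sigma$, define a list $L(\sigma,\varphi)$ recursively. If $\varphi=u\,\psi$, it consists of $L(\sigma,\theta)$ for each precondition $\theta$ of $u$, then $L(\sigma u,\psi)$, then the pair $(\sigma,\varphi)$. Otherwise, it consists of $L(\sigma,\psi)$ for each immediate subformula $\psi$, followed by $(\sigma,\varphi)$.

The \emph{items} of $\chi$ are the members of $L(\epsilon,\chi)$, where $\epsilon$ is the empty sequence. An item $I=(\tau,\theta)$ has value $I(M)=1$ if $M^\tau\models\theta$, and $0$ otherwise. The words $\sgn(\tau)$ formed by the signs in these sequences $\tau$ are the \emph{sign words} of $\chi$.
\end{definition}

\begin{definition}[Fragments]
A word $w\in\{+,-,\pm\}^*$ \emph{embeds} in $w'$, written $w\sqsubseteq w'$, if it is obtained from $w'$ by deleting letters and replacing some occurrences of $\pm$ by $+$ or $-$. For a non-empty set of words $W$, the fragment $\Lg_W$ contains the formulas each of whose sign words embeds in a member of $W$. A set of formulas \emph{avoids} $w$ if $w$ embeds in none of their sign words.
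\end{definition}

Thus $\Lg_{\{\epsilon\}}$ is \ATL{} with $\has$-atoms, while $\Lg_{+^*}$ and $\Lg_{-^*}$ are the fragments $\ATLD^+$ and $\ATLD^-$ of~\cite{GGM26}. A precondition is evaluated before its update is applied. Hence even $\Lg_{\{+\}}$ allows arbitrarily many grants, including grants inside the preconditions of other grants.

\subsection{Expressivity}

We write $\Lg\preccurlyeq\Lg'$ if every formula of $\Lg$ is equivalent, over all pointed models, to a formula of $\Lg'$. The strict version is $\prec$.

\begin{theorem}\label{thm:main}
Let $|\Act|\geqslant2$, and let $W,W'\subseteq\{+,-,\pm\}^*$ be non-empty. Then $\Lg_W\preccurlyeq\Lg_{W'}$ if and only if every word in $W$ embeds in some word in $W'$.
\end{theorem}

The main tool is that a formula cannot determine reachability under some menus unless one of its update sequences actually installs those menus. We make this precise in three lemmas.

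Given a label $\lambda$, a menu $x$ and pointed models $(M_j)_{j\in J}$, let $\langle\lambda,x,(M_j)\rangle$ be their disjoint union with a new root. This root has label $\lambda$ and menu $x$, and its $j$-successor is the root of $M_j$. Truth at a state depends only on the states reachable from it via $o$. Therefore, for every $\sigma$,
\begin{equation}\label{eq:graft}
\langle\lambda,x,(M_j)\rangle^\sigma=\langle\lambda,y,(M_j^\sigma)\rangle\quad\text{for some menu }y.
\end{equation}

For $\xi\in\{0,1\}^J$, let $\Gamma_{A,y}(\xi)=1$ iff $A$ can choose actions from $y$ so that $\xi_j=1$ for every $j\in\overline y$ extending that choice. This function is monotone, and it depends on exactly the coordinates in $\overline y$. Indeed, given $j\in\overline y$, set to $1$ just the coordinates that agree with $j$ on $A$. The value is then $1$, and it drops to $0$ when $\xi_j$ is flipped.

Fix a finite set of formulas $\Psi$, and let $I_1,\dots,I_k$ be the concatenation of the lists $L(\epsilon,\chi)$ for $\chi\in\Psi$. Put $t_i(M)=(I_1(M),\dots,I_i(M))$. We call $t_k(M)$ the \emph{$\Psi$-type} of $M$.

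\begin{lemma}\label{lem:local}
Let $N=\langle\lambda,x,(M_j)\rangle$ and $\delta=(\lambda,x,(t_i(M_j))_j)$. Then $\delta$ determines $t_i(N)$. If $I_{i+1}=(\tau,\theta)$, then $\delta$ also determines the root menu $y$ of $N^\tau$. Moreover, for fixed $\delta$, the value $I_{i+1}(N)$ is either constant or given by $\Gamma_{A,y}((I_{i+1}(M_j))_j)$ for a fixed coalition $A$.
\end{lemma}

\begin{proof}
We use induction on $i$. The first assertion is trivial for $i=0$, and otherwise follows from the lemma for $i-1$. The preconditions of each update in $\tau$, paired with the part of $\tau$ before that update, are among $I_1,\dots,I_i$. So $x$ and $t_i(N)$ determine $y$.

If $\theta$ is atomic, its value is given by $\lambda$ and $y$. If it is Boolean or starts with an update, its value is given by $t_i(N)$. If it is a next-time formula, its value is given by $y$ and the $t_i(M_j)$. If $\theta$ is $\coop{A}\varphi\U\psi$ or $\coop{A}\varphi\R\psi$, then it is equivalent to $\psi\lor(\varphi\land\coop{A}\X\theta)$ or $\psi\land(\varphi\lor\coop{A}\X\theta)$, respectively. The values of $(\tau,\varphi)$ and $(\tau,\psi)$ belong to $t_i(N)$, which leaves a constant or $\Gamma_{A,y}$.
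\end{proof}

\begin{lemma}\label{lem:install}
Let $I=I_{i+1}=(\tau,\theta)$. For each $j\in J$, let $M_j^0$ and $M_j^1$ agree on $t_i$ and differ on $I$. Put $N_\xi=\langle\lambda,x,(M_j^{\xi_j})\rangle$ for $\xi\in\{0,1\}^J$. If $e$ is a menu such that $\bigvee_{j\in\overline e}\xi_j$ is a function of $I(N_\xi)$, then every $N_\xi^\tau$ has root menu $e$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, all $N_\xi^\tau$ have the same root menu $y$. The disjunction is not constant, so $I(N_\xi)$ equals either the disjunction or its negation. Hence it depends on exactly the coordinates in $\overline e$. By Lemma~\ref{lem:local}, it is also $\Gamma_{A,y}$ applied to $\xi$ with some fixed coordinates negated, so it depends on exactly the coordinates in $\overline y$. Thus $y=e$.
\end{proof}

A reassignment $f$ \emph{factors along} a word $s_1\cdots s_r$ if $f=h_r\circ\dots\circ h_1$, where $h_l:D\to D$ is inflationary if $s_l=+$, deflationary if $s_l=-$, and arbitrary otherwise. By inserting identities, $f$ then factors along every word in which $s_1\cdots s_r$ embeds.

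\begin{lemma}\label{lem:factor}
(a) Fix $\lambda$, $(M_j)$ and $\tau$. The map sending $x$ to the root menu of $\langle\lambda,x,(M_j)\rangle^\tau$ factors along $\sgn(\tau)$.

(b) If $f$ factors along a word over $\{+,-\}$, then $f$ is the identity or $f(x)=f(y)$ for some $x<y$.
\end{lemma}

\begin{proof}
(a) Let $\tau=u_1\cdots u_r$. By~\eqref{eq:graft}, we can take $h_l(x)$ to be the root menu of $\langle\lambda,x,(M_j^{u_1\cdots u_{l-1}})\rangle^{u_l}$.

(b) Let $h$ be the first factor that is not the identity, and iterate $h$ on a menu that it moves. This gives a strictly monotone sequence ending in a fixed point. Its last two members are comparable and have the same image under $h$, hence under $f$.
\end{proof}

A \emph{tree} is either a \emph{hole} $\square$ or an expression $\langle\lambda,x,(T_j)_{j\in J}\rangle$ whose \emph{children} $T_j$ are trees. All trees are finite. An \emph{instance} of $T$ is obtained by filling its holes, independently, with trees or with pointed models. The instance with $S$ in every hole is $T[S]$.

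\begin{proposition}\label{prop:witness}
For every word $w$ there is $\varphi_w\in\Lg_{\{w\}}$ with the following property. For every finite $\Psi$ avoiding $w$, there are trees $X^0,X^1$, labelled using only propositions of $\varphi_w$, such that:
\begin{itemize}
\item[(i)] a pointed model that is an instance of $X^c$ satisfies $\varphi_w$ iff $c=1$;
\item[(ii)] $X^0[M]$ and $X^1[M]$ have the same $\Psi$-type, for every pointed model $M$.
\end{itemize}
\end{proposition}

The full proof is in the Technical Appendix, and the idea is as follows. For a sign $s$, the formula $\varphi_{sw}$ performs an update of sign $s$ and then asks whether a target is reachable. Both the targets and the states to be updated are selected using $\varphi_w$. By Lemmas~\ref{lem:install} and~\ref{lem:factor}, an item that decides this question must spend a letter in which $s$ embeds, and after that it can no longer evaluate $\varphi_w$. It could try to evaluate $\varphi_w$ beforehand and mark the targets by changing menus. We construct the trees so that every such marking is imitated by an unmarked model with no reachable target.

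\begin{proof}[Proof of Theorem~\ref{thm:main}]
If every word of $W$ embeds in a word of $W'$, then $\Lg_W\subseteq\Lg_{W'}$. Otherwise, take $w\in W$ that embeds in no word of $W'$. For each $\chi\in\Lg_{W'}$, the set $\{\chi\}$ avoids $w$. Proposition~\ref{prop:witness} gives two pointed models that agree on $\chi$ and differ on $\varphi_w\in\Lg_W$.
\end{proof}

A \emph{phase} of a word is a maximal block of equal signs. Let $\Sigma_k$ and $\Pi_k$ be the fragments given by the expressions ${+}^*{-}^*{+}^*\cdots$ and ${-}^*{+}^*{-}^*\cdots$ with $k$ factors each. So $\Sigma_1=\ATLD^+$ and $\Pi_1=\ATLD^-$.

\begin{corollary}\label{cor:ladder}
For every $k\geqslant1$, the fragments $\Sigma_k$ and $\Pi_k$ are incomparable, and each is strictly less expressive than both $\Sigma_{k+1}$ and $\Pi_{k+1}$. Moreover, $\Lg_{\{s^k\}}\prec\Lg_{\{s^{k+1}\}}$ for each sign $s$, and $\ATLD\prec\ATLD^\pm$.
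\end{corollary}

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,thick]
\node (o) at (0,0) {$\Lg_{\{\epsilon\}}$};
\foreach \i in {1,2,3}{
  \node (s\i) at (1.8*\i,0.7) {$\Sigma_\i$};
  \node (p\i) at (1.8*\i,-0.7) {$\Pi_\i$};}
\node (m) at (6.9,0) {$\cdots$};
\node (d) at (8.5,0) {$\ATLD$};
\node (e) at (10.6,0) {$\ATLD^\pm$};
\foreach \a/\b in {o/s1,o/p1,s1/s2,s1/p2,p1/s2,p1/p2,s2/s3,s2/p3,p2/s3,p2/p3,s3/m,p3/m,m/d,d/e}
  \draw (\a) -- (\b);
\end{tikzpicture}
\caption{The alternation hierarchy. Every arrow is a strict increase in expressivity.}
\end{figure}

\paragraph{Imperfect Information}
The logic \ATELD{} of~\cite{GGM26} adds knowledge operators and uniform strategies, and its updates also refine the agents' observation relations. Its fragments can be defined by sign words in the same way.

\begin{corollary}
For sets of words over $\{+,-\}$, Theorem~\ref{thm:main} also holds for \ATELD.
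\end{corollary}

\begin{proof}
The inclusions are again syntactic. For the separations, consider models in which all observation relations are the identity. Updates preserve this property, every strategy is uniform, and $K_a\varphi$ is equivalent to $\varphi$. Erasing the epistemic parts of a formula equivalent to $\varphi_w$ therefore gives an \ATLD{} formula equivalent to $\varphi_w$ with the same sign words.
\end{proof}

\section{Reassigning Actions}\label{sec:reassign}

\subsection{Expressible Reassignments}

For reassignments, expressibility reduces to a finite question about the poset $D$.

\begin{proposition}\label{prop:factor}
The formula $[f]\coop{\Ag}\F p$ is equivalent to a formula of $\Lg_W$ if and only if $f$ factors along a word in $W$.
\end{proposition}

\begin{proof}
If $f=h_r\circ\dots\circ h_1$ is such a factorisation, use $[h_1]\cdots[h_r]\coop{\Ag}\F p$.

Conversely, let $\chi\in\Lg_W$ be equivalent to the formula, and take $\Psi=\{\chi\}$. The $\Psi$-type determines the truth of $\chi$, while $t_0$ does not. Choose $i$ such that $t_{i+1}$ determines it and $t_i$ does not. There are then $M^0\not\models\chi$ and $M^1\models\chi$ that agree on $t_i$, and hence differ on $I_{i+1}=(\tau,\theta)$.

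For any menu $x$, the models $N_\xi=\langle\emptyset,x,(M^{\xi_j})\rangle$ agree on $t_i$ by Lemma~\ref{lem:local}. So $I_{i+1}(N_\xi)$ determines the truth value of $\chi$ in $N_\xi$, which is $\bigvee_{j\in\overline{f(x)}}\xi_j$. By Lemma~\ref{lem:install}, the root menu of $N_\xi^\tau$ is $f(x)$. By Lemma~\ref{lem:factor}(a), $f$ factors along $\sgn(\tau)$, and hence along a word in $W$.
\end{proof}

\begin{theorem}\label{thm:reassign}
Let $|\Act|\geqslant2$, and suppose that $|\Ag|\geqslant2$ or $|\Act|\geqslant3$. For $f:D\to D$, the following are equivalent:
\begin{itemize}
\item[(a)] $[f]\coop{\Ag}\F p$ is equivalent to an \ATLD{} formula;
\item[(b)] some sequence of \ATLD{} updates has the same effect as $[f]$ on every model;
\item[(c)] $f$ is the identity, or $f(x)=f(y)$ for some menus $x<y$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). By Proposition~\ref{prop:factor} and Lemma~\ref{lem:factor}(b), (a) implies (c). It remains to derive (b) from (c).

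For distinct comparable menus $x,y$, the \emph{move} $(x\to y)$ sends $x$ to $y$ and fixes all other menus. It is inflationary or deflationary, so it suffices to write $f$ as a product of moves. Let $D'=D\setminus\{\one\}$. We first show that every map $D'\to D$ is the restriction of such a product.

The comparability graph of $D'$ is connected. Indeed, every menu lies above a minimal one. Two minimal menus that differ for one agent have an upper bound with exactly two joint actions, and this bound is not $\one$ because $|J|>2$. For distinct comparable $x,y\in D'$, performing $(x\to\one)$, $(y\to x)$, $(\one\to y)$ in this order transposes $x$ and $y$ and fixes the rest of $D'$. By connectedness, we obtain all permutations of $D'$. A move within $D'$ has an image of size $|D'|-1$ on $D'$, and such a map together with all permutations generates all maps $D'\to D'$~\cite{Howie95}. Finally, a map $D'\to D$ that takes the value $\one$ omits some $z\in D'$. It is therefore a map $D'\to D'$ followed by $(z\to\one)$.

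Now let $f(x)=f(y)$ with $x<y$. Let $h$ be $(y\to x)$, followed by $(\one\to y)$ if $y\neq\one$. Then $h$ maps $D$ onto $D'$ and identifies only $x$ and $y$. So $f=f'\circ h$ for some $f':D'\to D$, and $f$ is a product of moves.
\end{proof}

Since $\mathit{swap}$ is a permutation other than the identity, we can answer the administrator.

\begin{corollary}
No \ATLD{} formula is equivalent to $[\mathit{swap}]\coop{\Ag}\F p$.
\end{corollary}

\subsection{The Cost of Elimination}

Let $\Act=\{\alpha,\beta\}$, and let there be $n\geqslant2$ agents, including $a$ and $b$. Define $f_n$ to agree with $\mathit{swap}$, except that $f_n(\one)$ is $\one$ with $\alpha$ removed from $a$. To implement it, add the revoking clause $\full:\alpha\to\{a\}$ to the update in Example~\ref{ex:ward}.

\begin{theorem}\label{thm:exp}
The formula $[f_n]\coop{\Ag}\F p$ has $O(n)$ symbols and is equivalent to an \ATLD{} formula. Every such \ATLD{} formula has a sign word with at least $2\cdot3^{n-1}/n$ phases.
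\end{theorem}

\begin{proof}
If $x$ is $\one$ with $\alpha$ removed from $b$, then $f_n(x)=f_n(\one)$. So Theorem~\ref{thm:reassign} gives an equivalent formula.

Let $\chi$ be any equivalent \ATLD{} formula. By Proposition~\ref{prop:factor}, $f_n$ factors along a sign word of $\chi$, say one with $r$ phases. Composing the factors within each phase gives $f_n=h_r\circ\dots\circ h_1$, where each $h_l$ is inflationary or deflationary.

Place a token on every menu except $\one$, and let $h_1,\dots,h_r$ move the tokens. Since $f_n$ is injective on these menus, tokens never meet, and exactly one menu is vacant after each phase. Give a menu $x$ the weight $\sum_{c\in\Ag}|x(c)|$, which lies between $n$ and $2n$. The total weight of the tokens is a constant minus the weight of the vacant menu, so it changes by at most $n$ in a phase. Each token that moves in a phase changes its weight by at least one, and all these changes have the same direction. Hence a phase moves at most $n$ tokens. But $f_n$ moves all $2\cdot3^{n-1}$ menus with $x(a)\neq x(b)$.
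\end{proof}

\subsection{Bystanders}

The lower bounds above rely on every part of a menu being able to affect the play, which leaves no safe place to store intermediate results. We now provide such a place. An \emph{expansion} of $\mathcal G$ by a set $C$ of new agents, the \emph{bystanders}, is a model over $\Ag\cup C$ with the same states, labels and available actions for $\Ag$. Its transitions are those of $\mathcal G$ and ignore the actions of $C$. The actions available to $C$ are arbitrary.

\begin{theorem}\label{thm:collapse}
Let $|\Act|\geqslant2$ and $|C|=|\Ag|\cdot|\Act|+2$. For every $\chi\in\ATLD^\pm$ over $\Ag$, there is $\chi'\in\Lg_{\{-+-\}}$ over $\Ag\cup C$ such that $\mathcal G,v\models\chi$ iff $\mathcal G',v\models\chi'$, for all $\mathcal G,v$ and every expansion $\mathcal G'$ of $\mathcal G$ by $C$.
\end{theorem}

\begin{proof}
Name the bystanders $c_1$, $c_2$ and $c_{a,\alpha}$ for $a\in\Ag$, $\alpha\in\Act$. Order $\Act$ linearly. Let $u_0$ be the revocation with clauses $\has(c,\alpha):\beta\to\{c\}$ for $c\in C$ and $\alpha<\beta$. In $\mathcal H=(\mathcal G')^{u_0}$, each bystander has exactly one action at each state, so $\full(c)$ is false everywhere.

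Following the list of items of $\chi$, we construct formulas $\mathrm{tr}(\tau,\theta)\in\Lg_{\{+-\}}$ that hold in $\mathcal H$ exactly where $\theta$ holds in $\mathcal G^\tau$. When we reach $(\tau,\theta)$, the preconditions used along $\tau$ have already been translated. So a Boolean combination $\eta_{a,\alpha}$ of these translations and $\has$-atoms holds in $\mathcal H$ exactly where $a$ has $\alpha$ in $\mathcal G^\tau$. This handles $\has$-atoms. Propositions and Boolean connectives are immediate, and $\mathrm{tr}(\tau,u\,\psi)=\mathrm{tr}(\tau u,\psi)$.

For $\theta=\coop{A}\psi_1\U\psi_2$, put
\[
\mathrm{tr}(\tau,\theta)=[\pi]^+[\rho]^-\coop{A}\full(c_1)\U\full(c_2).
\]
Here $\pi$ grants all actions to $\Ag$ everywhere, to $c_{a,\alpha}$ where $\eta_{a,\alpha}$ holds, and to $c_l$ where $\mathrm{tr}(\tau,\psi_l)$ holds. The list $\rho$ consists of the clauses $\neg\full(c_{a,\alpha}):\alpha\to\{a\}$. After both updates, the agents of $\Ag$ have their actions from $\mathcal G^\tau$, and $\full(c_l)$ marks the $\psi_l$-states of $\mathcal G^\tau$. Bystanders do not affect transitions, so the translation is correct. Earlier translations occur only in the preconditions of $\pi$, so the formula lies in $\Lg_{\{+-\}}$. Next-time and release formulas are treated in the same way. Finally, take $\chi'=u_0\,\mathrm{tr}(\epsilon,\chi)$.
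\end{proof}

\section{Related Work and Discussion}\label{sec:discussion}

\paragraph{Dynamics of Ability}
The closest work is~\cite{GGM26}, which introduces \ATLD{} and \ATELD{} and separates their granting and revoking fragments using models with at most two states. We know of no earlier result on nesting, alternation or mixed updates for these logics. That paper also relates revocations to social laws~\cite{HRW07}. Under this reading, Corollary~\ref{cor:ladder} says that each further level of norms imposed within the scope of other norms adds expressivity. Fragments of a different logic for updating game models are compared in~\cite{GGMM25}.

\paragraph{Dynamic Epistemic Logic}
The interaction of updates with fixpoint operators is a known source of expressivity. Public announcements add power to epistemic logic with common knowledge~\cite{BMS22}, and relativised common knowledge or factual change adds more~\cite{BEK06,Kooi07,Kuijer14}. Our bystanders play the role that factual change plays there: they carry truth values across an update. Baccini and Christoff~\cite{BC23} show that a synchronous update of social networks cannot in general be replaced by a sequence of asynchronous ones. All their operators reduce to a static language, so that result separates operators, whereas ours separate logics.

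\paragraph{Automata and Semigroups}
Lemma~\ref{lem:local} presents a formula as a cascade of simple tree automata. This view of temporal logic is developed by \'Esik and Iv\'an~\cite{EI08} and by Boja\'nczyk, Straubing and Walukiewicz~\cite{BSW12}. Products of moves $(x\to y)$ were studied by Howie~\cite{Howie66} and, along the edges of a graph, by Rhodes. See~\cite{EGM17} for their structure and~\cite{CCGM16} for word lengths. The construction for (c)$\Rightarrow$(b) in Theorem~\ref{thm:reassign} uses standard ideas from this area. Our contribution there is Proposition~\ref{prop:factor}, which shows that arbitrary formulas do no better than such factorisations.

\paragraph{Discussion}
The sequence of signs under which a property is evaluated is a resource that cannot be traded for temporal depth or for more complex preconditions. It can be traded for storage, which suggests including assignments in languages for reconfiguring MAS.

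Some questions remain open. Our witnesses use the until operator and a number of propositions that grows with the word, so we have not classified the next-time fragments or the fragments with a fixed number of propositions. We do not know whether one bystander already collapses the hierarchy, or whether it is decidable if a given $\ATLD^\pm$ formula has an equivalent in \ATLD.

\appendix
\section*{Technical Appendix}

We prove Proposition~\ref{prop:witness} by induction on the word. Only the empty set of formulas avoids $\epsilon$. So we may take $\varphi_\epsilon=p$, $X^0=\langle\emptyset,\one,(\square)_j\rangle$ and $X^1=\langle\{p\},\one,(\square)_j\rangle$. Now assume the proposition for $w$, and let $s$ be a sign.

\paragraph{The Formula}
Fix an agent $a$ and distinct actions $\alpha,\beta$. Define a reassignment $f$ according to $s$:
\begin{itemize}
\item if $s=+$, then $f(x)=\one$;
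\item if $s=-$, then $f$ removes $\alpha$ from $x(a)$ unless $x(a)=\{\alpha\}$;
\item if $s=\pm$, then $f$ interchanges $\alpha$ and $\beta$ in $x(a)$.
\end{itemize}
The first map is not deflationary, the second is not inflationary, and the third is a permutation other than the identity. Using Lemma~\ref{lem:factor}(b) in the last case, we get
\begin{equation}\label{eq:sign}
\text{if $f$ factors along a word $v$, then } s\sqsubseteq v.
\end{equation}
Take propositions $g,q,r,\mathit{end}$ not occurring in $\varphi_w$, and put
\begin{align*}
\gamma&=\coop{\emptyset}(g\land\full)\U(\neg g\land\varphi_w),\qquad \mathit{on}=\coop{\emptyset}\X\gamma,\\
\varphi_{sw}&=u\;\coop{\Ag}\neg\mathit{end}\U(q\land\mathit{on}).
\end{align*}
Here $u$ is the update of sign $s$ obtained from $[f]$ by conjoining $r\land\mathit{on}$ to every precondition. It applies $f$ at the states satisfying $r\land\mathit{on}$ and changes nothing elsewhere. Clearly $\varphi_{sw}\in\Lg_{\{sw\}}$.

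Let $\Psi$ be finite and avoid $sw$. Then the finite set
\[
\Psi'=\{\theta\mid(\tau,\theta)\text{ is an item of a member of }\Psi\text{ and }s\sqsubseteq\sgn(\tau)\}
\]
avoids $w$. Let $X^0,X^1$ be the trees given by the induction hypothesis for $\Psi'$. By (i), neither is a hole and no tree is an instance of both. We must construct corresponding trees for $\varphi_{sw}$ and $\Psi$.

\paragraph{The Trees}
Consider trees whose labels are $\{g\}$, $\{q\}$, $\{r\}$, or sets of propositions of $\varphi_w$. We speak of $g$-, $q$- and $r$-nodes. None of these occur in $X^0$ or $X^1$.

The \emph{slots} of a tree are certain occurrences of subtrees. If its root is a $g$-node, they are the slots of all its children. Otherwise, the tree is its own single slot. A tree is \emph{open} if all its slots are instances of $X^1$ and all the $g$-nodes above them have menu $\one$. It is \emph{shut} if some slot is an instance of $X^0$.

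A $q$- or $r$-node is \emph{live} if all its children are open, and \emph{dead} if all its children are shut. A tree is \emph{legal} if all its $q$- and $r$-nodes are live or dead. The \emph{effective menu} of a node with menu $x$ is $f(x)$ if it is a live $r$-node, and $x$ otherwise. Define the \emph{value} of a legal tree by $P(\square)=0$ and
\[
P(\langle\lambda,x,(T_j)\rangle)=
\begin{cases}
1&\text{if the root is a live $q$-node,}\\
\bigvee_{j\in\overline e}P(T_j)&\text{otherwise, where $e$ is the effective menu of the root.}
\end{cases}
\]
A \emph{zero tree} is a legal tree of value $0$. Let $B_0=\langle\{\mathit{end}\},\one,(\square)_j\rangle$.

\begin{claim}\label{cl:value}
Let $T$ be legal, and let the pointed model $N$ be an instance of $T[B_0]$. Then $N\models\varphi_{sw}$ iff $P(T)=1$.
\end{claim}

\begin{proof}
At a $g$-node, $\gamma$ holds iff the menu is full and all children satisfy $\gamma$. Where $g$ is false, $\gamma$ is equivalent to $\varphi_w$. By (i), $\gamma$ therefore holds at the roots of open subtrees of $T$ and fails at the roots of shut ones. The same is true in $N^u$, because $u$ changes menus only where $r$ holds, so instances of $X^c$ remain instances of $X^c$. Hence, in both $N$ and $N^u$, the formula $\mathit{on}$ holds at live nodes and fails at dead ones. It follows that $u$ gives each node of $T$ its effective menu. In $N^u$, the until formula is false at the roots of the copies of $B_0$ and obeys the recursion defining $P$ above them.
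\end{proof}

A slot of the form $X^c[Z]$, with $Z$ a zero tree, is a \emph{spare $c$-slot}. For $m\geqslant1$, let $E_m$ be the set of legal trees in which
\begin{itemize}
\item every child of a live node has at least $m$ spare $1$-slots, and
\item every child of a dead node has at least $m$ spare $0$-slots.
\end{itemize}
This set is closed under subtrees and contains $E_{m+1}$. Let $S_m$ be the complete $J$-branching tree with $m$ levels of $g$-nodes, all with menu $\one$, and with copies of $X^1$ as its slots. It is an open zero tree with at least $m$ spare $1$-slots. So $E_m$ contains trees of both values, namely $\square$ and $\langle\{q\},\one,(S_m)_j\rangle$.

Filling holes keeps open trees open and shut trees shut. For $T_0,T_1\in E_m$ with $P(T_c)=c$, this gives two facts.
\begin{itemize}
\item[(F1)] If $T\in E_m$, then $T[T_0]\in E_m$ and $P(T[T_0])=P(T)$. Indeed, the substitution preserves the value of each subtree, so spare $c$-slots remain spare $c$-slots.
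\item[(F2)] Let $Z\in E_{m+1}$ be a zero tree. Follow joint actions from the effective menus, starting at the root. All subtrees on this path have value $0$, so it meets no live $q$-node and ends in a hole. Let $Z^\dagger$ result from filling this hole with $T_1$ and all others with $T_0$. Then $P(Z^\dagger)=1$. Each subtree of $Z$ has at most one slot containing the chosen hole, and so loses at most one spare slot. In particular, $Z^\dagger\in E_m$.
\end{itemize}

\paragraph{The Critical Test}
Choose one pointed model of each realised $\Psi$-type. A \emph{test} is a pair $(M,I)$ of a chosen model and an entry of the item list of $\Psi$. Its outcome on a tree $T$ is $I(T[M])$. List the finitely many tests model by model, keeping the order of the items, and let $\tp_i(T)$ be the outcomes of the first $i$ tests. By Lemma~\ref{lem:local}, $\tp_i$ is unchanged when a subtree is replaced by one with the same $\tp_i$. By the same lemma, the $\Psi$-type of $T[M]$ depends only on $T$ and the $\Psi$-type of $M$. So two trees that agree on all tests satisfy (ii) for $\Psi$.

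If there are $T,T'\in E_1$ of values $0$ and $1$ such that $T[B_0]$ and $T'[B_0]$ agree on all tests, then these two trees prove the proposition for $sw$, by Claim~\ref{cl:value}. Suppose that there are none. We derive a contradiction.

Say that $i$ \emph{suffices} if there are $m\geqslant1$ and a tree $B$ such that $\tp_i(T[B])$ determines $P(T)$ for $T\in E_m$. By our supposition, the total number of tests suffices. The number $0$ does not, since $E_m$ contains trees of both values. Let $i+1$ be the least number that suffices, and fix witnesses $m$ and $B$. Let test number $i+1$ be $(M,I)$, where $I=(\tau,\theta)$, and write
\[
H(T)=I(T[B][M]).
\]
Since $i$ does not suffice, there are $T_0,T_1\in E_m$ with $P(T_c)=c$ and $\tp_i(T_0[B])=\tp_i(T_1[B])$. We use these trees in (F1) and (F2). Put $\kappa=H(T_0)$, so that $H(T_1)=1-\kappa$. We will show that
\begin{equation}\label{eq:goal}
H(T[T_0])=\kappa\quad\text{for all }T\in E_{m+1}.
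\end{equation}
Given~\eqref{eq:goal}, for $T\in E_{m+1}$ the tuple $\tp_i(T[T_0][B])$ determines $\tp_{i+1}(T[T_0][B])$. By (F1), it then determines $P(T[T_0])=P(T)$. So $i$ suffices, with witnesses $m+1$ and $T_0[B]$, which is the desired contradiction.

We first prove~\eqref{eq:goal} for zero trees.

\begin{claim}\label{cl:zero}
If $Z\in E_{m+1}$ is a zero tree, then $H(Z[T_0])=\kappa$ and $H(Z^\dagger)=1-\kappa$.
\end{claim}

\begin{proof}
The trees $Z[T_0]$ and $Z^\dagger$ lie in $E_m$ and have different values. After $B$ is inserted, they have the same $\tp_i$ at corresponding nodes of $Z$. So they differ on $H$.

Now consider the path to the hole chosen in (F2). The subtrees branching off this path are identical in the two trees. By Lemma~\ref{lem:local}, the value of $H$ at a node of the path is a monotone function of its value at the next node, and the function is the same in both trees. Composing these functions gives a monotone $\mu:\{0,1\}\to\{0,1\}$ with $H(Z[T_0])=\mu(\kappa)$ and $H(Z^\dagger)=\mu(1-\kappa)$. Since $\mu$ is not constant, it is the identity.
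\end{proof}

For $T\in E_{m+1}$, write $\widehat T=(T[T_0][B][M])^\tau$. Thus $H(T[T_0])$ is the truth value of $\theta$ in $\widehat T$.

\begin{claim}\label{cl:menu}
Let $T=\langle\lambda,x,(Z_j)\rangle\in E_{m+1}$, where all $Z_j$ are zero trees and the root is not a live $q$-node. Then the root menu of $\widehat T$ is the effective menu $e$ of the root of $T$.
\end{claim}

\begin{proof}
For $\xi\in\{0,1\}^J$, let $N_\xi$ be the tree with root label $\lambda$ and root menu $x$ whose $j$-th child is $Z_j[T_0]$ if $\xi_j=0$, and $Z_j^\dagger$ if $\xi_j=1$. By (F1) and (F2), each child lies in $E_m$ and has lost at most one spare slot. A live root stays live and a dead root stays dead. Hence $N_\xi\in E_m$ and $P(N_\xi)=\bigvee_{j\in\overline e}\xi_j$.

After $B$ is inserted, the two choices for each child agree on $\tp_i$. So all $N_\xi[B]$ agree on $\tp_i$, and $P(N_\xi)$ is a function of $H(N_\xi)$. By Claim~\ref{cl:zero}, the two choices for each child differ on $H$. Lemma~\ref{lem:install} now applies to the models $N_\xi[B][M]$. The all-zero vector $\xi$ gives the claim.
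\end{proof}

Apply Claim~\ref{cl:menu} to $\langle\{r\},x,(S_{m+1})_j\rangle$ for each $x\in D$. The children do not depend on $x$, and $\tau$ changes the root menu to $f(x)$. By Lemma~\ref{lem:factor}(a) and~\eqref{eq:sign}, we get $s\sqsubseteq\sgn(\tau)$. Therefore
\begin{equation}\label{eq:blind}
\theta\in\Psi'.
\end{equation}

\paragraph{Imitation}
It remains to show that, after $\tau$, every tree looks like a zero tree to the formulas of $\Psi'$.

\begin{claim}\label{cl:imitate}
For every $T\in E_{m+1}$ there is a zero tree $T^*\in E_{m+1}$ such that $\widehat T$ and $\widehat{T^*}$ have the same $\Psi'$-type, and $T^*$ has at least as many spare $0$-slots as $T$ has spare slots of both kinds together.
\end{claim}

\begin{proof}
We use induction on $T$. If $T=\square$, take $T^*=\square$.

Suppose that $T=X^c[Z]$ for a zero tree $Z$. Take $T^*=X^0[Z]$. This is a zero tree in $E_{m+1}$, and the condition on slots holds because each of the two trees is its own single slot. In both trees, every node of the upper copy of $X^c$ or $X^0$ has only zero trees as children and is neither a $q$-node nor an $r$-node. By Claim~\ref{cl:menu}, $\tau$ preserves the menus of these nodes. So $\widehat T=X^c[\widehat Z]$ and $\widehat{T^*}=X^0[\widehat Z]$. These models have the same $\Psi'$-type by (ii).

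In the remaining case, write $T=\langle\lambda,x,(T_j)\rangle$. By~\eqref{eq:graft}, $\widehat T=\langle\lambda,y,(\widehat{T_j})\rangle$ for some menu $y$. Put
\[
T^*=\langle\lambda,y,(T_j^*)\rangle.
\]
If the root is a $q$- or $r$-node, each $T_j$ has at least $m+1$ spare slots. Each $T_j^*$ then has at least $m+1$ spare $0$-slots, so the root of $T^*$ is dead. For every label $\lambda$, it follows that $T^*\in E_{m+1}$, that $T^*$ is a zero tree, and that its root has effective menu $y$. By Claim~\ref{cl:menu},
\[
\widehat{T^*}=\langle\lambda,y,(\widehat{T_j^*})\rangle.
\]
By the induction hypothesis and Lemma~\ref{lem:local} for $\Psi'$, this model has the same $\Psi'$-type as $\widehat T$. If the root is a $g$-node, the condition on slots follows by summing over the children. Otherwise the only slot of $T$ is $T$ itself, which in the present case is not spare.
\end{proof}

By~\eqref{eq:blind} and Claims~\ref{cl:imitate} and~\ref{cl:zero}, every $T\in E_{m+1}$ satisfies $H(T[T_0])=H(T^*[T_0])=\kappa$. This proves~\eqref{eq:goal} and completes the proof of Proposition~\ref{prop:witness}. \qed

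\end{document}
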